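# Leading-order description length and detectability of locally observed sparse hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pairwise network is often the trace of a latent hypergraph, distorted by missing data, triadic closure and other local effects. Reconstruction by minimum description length presumes that the cheapest latent explanation captures the information in the network. We prove this at leading order $N\log N$ for configuration-model hypergraphs with bounded sizes and memberships, observed through any noisy rule of bounded radius. The entropy of the network, the length of its cheapest explanation, and $\log N$ times the rank of an explicit sparse matrix all agree. This gives a necessary and sufficient condition for latent interactions to be detectable, meaning that they can be narrowed to $N^{o(1)}$ candidates at almost every node once a vanishing fraction is revealed. The condition is collective: a hypergraph can be detectable from data with almost no short cycles. The theorem also determines the leading-order entropy of every fixed word map on the symmetric groups.

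## I. Introduction

Many networks record pairs although the events behind them involve groups, and a growing literature seeks to recover the groups [1,2]. Zang, Zhang and Kirkley [1] use the minimum description length (MDL) principle, keeping a hyperedge when it saves more bits than it takes to name. They prove that this test reaches the statistical limit for a single planted hyperedge of growing size. For many small overlapping hyperedges, their evidence is numerical. Two questions behind the method remain. Does the cheapest latent explanation exhaust the compression that a network allows? Which parts of the true hypergraph does the network determine?

Rigorous recovery results are known for direct projections of random hypergraphs, with or without independent edge noise [3–5]. In these models each hyperedge leaves its own trace. Measurements can also mix the traces of different hyperedges, for example through triadic closure [6] or by recording several layers under different names. The evidence then need not split into one term per hyperedge.

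The entropy of a sparse random graph on $N$ named nodes is typically of order $N\log N$ [7]. The existing general theory counts all graphs with prescribed local statistics. This has been done for tree-like statistics [8] and in ergodic theory, where the count is bounded in terms of an invariant called cost [9–11]. Such counts only bound the entropy of a particular model from above, and the bound can be strict (Sec. III B).

This paper answers both questions at order $N\log N$, for every observation rule of bounded radius on a configuration model of bounded degree. A single two-part code attains the entropy of all such models. A family of latent interactions is detectable exactly when requiring the code to explain it adds nothing at leading order. The results are information-theoretic, and no efficient reconstruction algorithm is claimed.

The proofs adapt several known ideas. The entropy bound uses the Aizenman–Sims–Starr scheme [12] with pinning [13], as in work on the rank of sparse matrices [14], and leads to a functional resembling Bowen's $f$-invariant [15]. Invariant orders on trees were used by Mineyev [16], and submodular functions on subgroup graphs by Shomroni [17]. Our random heights are inspired by spatial coupling in coding theory [18]. For subgroups of free groups, Jaikin-Zapirain [19] proved the $L^2$ analogue of our equality between rank and cost by ring-theoretic methods. To our knowledge, the equality with entropy is new even in that case.

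## II. Description length and detectability

### A. Observation model

Fix a finite set of vertices, called the *unit*. Each vertex has an ordered list of stubs. Each stub has a color and is outgoing or incoming, and every color has equally many stubs of the two kinds. Let $m$ be the number of outgoing stubs.

The latent structure $B_n$ consists of $n$ copies of the unit. Independently for each color, outgoing stubs are matched to incoming stubs uniformly at random. A matched pair is an *incidence*. Each vertex has a distinct *name*, a *type* (the vertex of the unit that it copies), and an independent *mark* from a finite alphabet, whose law may depend on the type.

If the unit consists of nodes with incoming stubs and hyperedges with outgoing stubs, then $B_n$ is the incidence graph of a configuration-model hypergraph on $N=\Theta(n)$ nodes. Background edges are hyperedges of size two. Colors allow for roles and layers.

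The *shape* of a ball in $B_n$ is its induced subgraph with types, marks and stub positions, but without names. Under a *local rule* of radius $R\ge1$, each vertex selects some vertices within distance $R$, as a function of the shape of its radius-$R$ ball. The selected pairs form the observed graph $G_n$. Marks supply the noise, so this includes incomplete projection, triadic closure, and any fixed number of rounds of local copying and deletion.

The unit, mark laws and rule are fixed as $n\to\infty$. We write $\mathsf H$ for Shannon entropy in bits. Since $G_n$ has bounded degree, directions or finitely many labels on its edges change its entropy by only $O(n)$.

### B. Cost, rank and closure

*Cost.* Fix a constant $D$. A hypergraph $A$ *explains* $G$ if its sizes and degrees are at most $D$ and every edge of $G$ joins vertices at distance at most $D$ in $A$. Let

$$
C_D(G)=\min_{A\text{ explains }G}\ \sum_{h\in A}(|h|-1). \tag{1}
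$$

To transmit $G_n$, replace each hyperedge of an optimal $A$ by a path. The resulting graph has at most $C_D(G_n)$ edges and takes at most $C_D(G_n)\log n+O(n)$ bits. Then spend one bit on each of the $O(n)$ pairs within distance $D^2$ in it. This code needs no knowledge of the rule, and it gives

$$
\mathsf H(G_n)\le \mathbb E[C_D(G_n)]\log n+O(n). \tag{2}
$$

*Rank.* The *path matrix* $J_n$ has a row for each edge of $G_n$ and a column for each incidence. The row is the signed indicator of a shortest path in $B_n$ between the ends of the edge, with signs recording the direction in which incidences are crossed.

*Closure.* Locally, $B_n$ converges to a random marked tree $T$. Starting from a root, each free stub is attached to a fresh vertex through an opposite stub of its color, chosen uniformly from the unit. The rule defines observed edges on $T$.

For a quantity attached to vertices, let $\langle\cdot\rangle$ be its expectation at the root, summed over root types. For a quantity attached to incidences, sum also over the outgoing stubs of the root. Thus $\langle\cdot\rangle$ is a density per unit.

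Give every stub $(v,e)$ of $T$ an independent standard Gaussian $\xi_{v,e}$. Define *heights* of vertices and incidences, up to a common constant, by

$$
\phi(e)-\phi(v)=\xi_{v,e}.
$$

Write $x\sim_t y$ if $x$ and $y$ are joined by a finite path of observed edges and incidences of height greater than $t$. An incidence $e=uv$ is *implied* if $u\sim_{\phi(e)}v$. Set

$$
\kappa=\big\langle \mathbf 1\{e\text{ is implied}\}\big\rangle . \tag{3}
$$

The *closure* is the relation $x\approx y$ that holds when $x\sim_t y$ for every $t$. Almost surely, it does not depend on the heights (Proposition 1).

### C. Optimality of the two-part code

**Theorem 1.** *For every model of Sec. II A, every sufficiently large constant $D$, and rank taken over any fixed field,*

$$
\frac{\mathsf H(G_n)}{n\log n}\to\kappa,\qquad
\frac{C_D(G_n)}{n}\to\kappa,\qquad
\frac{\operatorname{rank}J_n}{n}\to\kappa .
$$

*The last two limits hold in probability.*

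Thus each linearly independent observation carries $\log n$ bits. No code, even one designed for the true model, has a shorter expected length at leading order than the code of Eq. (2).

*Outline.*

- Counting how classes merge as $t$ decreases expresses $\kappa$ in terms of the closure. This produces an explanation of cost $(\kappa+o(1))n$ (Appendix B).
- Inserting one unit expresses the growth of $\mathsf H(G_n)$ through posterior entropies of finitely many names (Appendix C).
- Ordering incidences by height bounds this growth from below, whatever the posterior may be (Appendix C).

### D. The detectability boundary

Let a second local rule produce a graph $Q_n$ from the same $B_n$. This is the target of inference. For example, it may join all members of each hyperedge of a given size.

Suppose that we are given $G_n$ and the $Q_n$-neighbors of $o(n)$ random vertices. Call $Q_n$ *detectable* if we can then list $n^{o(1)}$ candidates for the neighbor set of each vertex, with an expected $o(n)$ lists missing the truth. This is weaker than exact recovery, because it ignores ambiguities of $o(\log n)$ bits per vertex.

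**Theorem 2.** *For any two local rules on $B_n$,*

$$
\mathsf H(Q_n\mid G_n)=\big[\kappa(G\cup Q)-\kappa(G)+o(1)\big]\,n\log n .
$$

*The following are equivalent:*

1. *$Q_n$ is detectable.*
2. *For large $D$, $C_D(G_n\cup Q_n)-C_D(G_n)=o(n)$ in probability.*
3. *Appending the paths of $Q_n$ to $J_n$ raises its rank by $o(n)$ in probability.*
4. *Almost surely, every edge $xy$ of $Q$ on $T$ satisfies $x\approx y$ in the closure of $G$.*

Condition 2 is a collective form of the gain–cost test. The proof is in Appendix D.

## III. Results for specific observation rules

### A. Incomplete projection

Let each hyperedge $h$ independently retain a random set of its pairs, with an arbitrary law. Suppose that it retains $e_h$ pairs, which split its members into $q_h$ connected components.

**Corollary 1.** *For this rule, $\kappa=\sum_h\mathbb E[|h|-q_h]$, summed over the hyperedges of the unit. Two members of $h$ are related in the closure exactly when they lie in the same component.*

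*Proof.* Apart from $o(n)$ exceptions, rows from different hyperedges use disjoint columns, and the rows from $h$ have rank $|h|-q_h$. On $T$, once $t$ exceeds the heights of the incidences of $h$, its members can be joined only through its retained pairs. ∎

The pairwise baseline spends $\log n$ bits per edge, so the best possible saving is $(e_h-|h|+q_h)\log n$ per hyperedge. The objective of Ref. [1] credits $(e_h-|h|)\log n$, which leads to its boundary $c(s-1)>2$ for size $s$ and density $c$. The difference arises because the order of a list of $\Theta(n)$ groups need not be transmitted. Every independent cycle within a hyperedge therefore saves $\log n$ bits, and this includes triangles.

### B. Word maps

Puder and Parzanchevski [20] characterized the tuples of words that send uniform permutations to uniform permutations. Theorem 1 measures how much randomness an arbitrary tuple preserves.

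**Corollary 2.** *Let $w_1,\dots,w_j$ belong to the free group $F_r$, and let $\bar r$ be the least rank of a subgroup containing them all. For uniform $\sigma\in S_n^r$,*

$$
\mathsf H\big(w_1(\sigma),\dots,w_j(\sigma)\big)=(\bar r+o(1))\,n\log n ,
$$

*and the tuple takes $(n!)^{\bar r-o(1)}$ distinct values.*

*Proof.* The tuple is a function of $\bar r$ permutations, which gives both upper bounds.

For the lower bounds, take an unmarked one-vertex unit with one outgoing and one incoming stub of each of $r$ colors. Let $x$ select the vertices $w_i(\sigma)x$. Then $T$ is the Cayley tree of $F_r$. The links built in Step 1 of Proposition 2 are deterministic and translation invariant, so they form orbits $\{\{g,ag\}:g\in F_r\}$, each of density one. There are at most $\kappa$ orbits. Links connect the ends of every observed edge, so the corresponding elements $a$ generate a subgroup containing every $w_i$. Hence $\bar r\le\kappa$, and Theorem 1 applies. ∎

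For example, $\alpha$, $\beta\alpha\beta^{-1}$ and $\beta^2\alpha\beta^{-2}$ freely generate a subgroup of rank three. Their graph has the local statistics of a random 6-regular graph, whose entropy is asymptotic to $3n\log n$. Its own entropy is asymptotic to $2n\log n$.

### C. Detectability without short cycles

Take hyperedges $(x,\alpha x,\beta x,\gamma x)$, $x\in[n]$, for independent uniform permutations $\alpha,\beta,\gamma$. One survey records the pairs in positions $(1,2)$ and $(3,4)$. A second records positions $(2,3)$ and $(1,4)$, under pseudonyms given by an unknown uniform permutation $\pi$. The data are

$$
p=\alpha,\qquad q=\gamma\beta^{-1},\qquad u=\pi\beta\alpha^{-1}\pi^{-1},\qquad w=\pi\gamma\pi^{-1}.
$$

The elements $p,q,u,\pi$ form a basis of $F_4$, and $w=\pi q\pi^{-1}u\pi p\pi^{-1}$ lies outside the subgroup generated by $p,q,u$. That subgroup is therefore a proper free factor of any subgroup containing all four words, so $\bar r=4$.

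The data thus retain the full leading-order entropy of $(\alpha,\beta,\gamma,\pi)$. Both the hypergraph and the pseudonyms are detectable. Yet the four words generate freely, so only $o(n)$ nodes lie on cycles of any bounded length. A density test on bounded node sets finds almost nothing.

The example lies exactly on the boundary. If each hyperedge is independently missing from both surveys with probability $\epsilon>0$, then $J_n$ has about $4(1-\epsilon)n$ rows. Appending the paths of $\pi$ gives rank about $n+3(1-\epsilon)n$, so $\pi$ is no longer detectable.

## IV. Conclusion

For configuration models of bounded degree observed through local rules, the cheapest latent explanation attains the entropy at leading order and determines which interactions are detectable. For direct projections the criterion splits over hyperedges. In general it depends on the whole network.

The proof also shows that an asymptotically optimal explanation can always be chosen pairwise. A saving of order $N\log N$ therefore cannot by itself distinguish group interactions from closure on a latent graph. Determining the term of order $N$, allowing unbounded sizes and memberships, and deciding when the closure can be found efficiently remain open.

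## Appendix A: Notation on the limit tree

We use two standard facts. First, a ball of fixed radius around a random vertex of $B_n$ is a tree with probability $1-O(1/n)$, and the frequencies of shapes converge in probability to those of $T$. Second, local limits of finite graphs obey the *mass-transport principle* [21]: if mass is moved by a rule that ignores the root, the density sent equals the density received. This remains true after adding the independent variables $\xi$.

Fix $\ell\ge R$. The *window* $W_v$ is the ball of radius $\ell$ around $v$. For an incidence $e=uv$, let $W_e=W_u\cap W_v$. The *branch* $T_{u|e}$ is the component of $T-e$ containing $u$, and $S_{u|e}=T_{u|e}\cap W_v$. Then

$$
W_e=S_{u|e}\cup S_{v|e},\qquad W_v=\{v\}\cup\bigcup_{e=uv}S_{u|e}.
$$

## Appendix B: An explanation of cost κ

Let $c(W)$ be the number of closure classes that meet $W$.

**Proposition 1.** *The closure is almost surely a function of the marked tree, and*

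$$
\kappa=\langle c(W_e)\rangle-\langle c(W_v)-1\rangle . \tag{B1}
$$

**Step 1 (independence of the heights).** Changing finitely many $\xi$ changes all heights by a bounded amount, which leaves $\approx$ unchanged. Kolmogorov's zero–one law, applied given the marked tree, proves the first claim.

**Step 2 (decomposition into branches).** Let $\Pi_{u|e}(t)$ be the partition of $S_{u|e}$ defined like $\sim_t$, but using only paths inside $T_{u|e}$.

Every step of a path spans distance at most $R\le\ell$ in $T$. An excursion outside $W_v$ or $W_e$ therefore stays in one branch, together with its endpoints. Splitting paths at their visits to the window gives the following.

- On $W_v$, the relation $\sim_t$ is generated by the observed edges inside $W_v$, the partitions $\Pi_{u|e}(t)$ for $e=uv$, and the incidences at $v$ higher than $t$.
- On $W_e$, it is generated by the observed edges inside $W_e$, the partitions $\Pi_{u|e}(t)$ and $\Pi_{v|e}(t)$, and $e$ itself if $\phi(e)>t$.

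**Step 3 (no ties).** Each $\Pi_{u|e}(t)$ is monotone in $t$, so it jumps at finitely many levels. Measured from $\phi(u)$, these levels are independent of $\xi_{u,e}$ and of the Gaussians outside the branch. Moreover, $\phi(u)=\phi(e)-\xi_{u,e}$ and $\phi(e)=\phi(v)+\xi_{v,e}$. Hence, almost surely, no two of the partitions and incidences in either list of Step 2 change at the same level.

**Step 4 (counting mergers).** Lower $t$ from $+\infty$ to $-\infty$. The number of classes in a window $W$ falls from $c(W)$ to one. Let $\Delta_{u|e}$ be the total number lost by $W_e$ at the jump levels of $\Pi_{u|e}$. At level $\phi(e)$, the window $W_e$ loses $\iota_e$ classes, where $\iota_e=0$ if $e$ is implied and $\iota_e=1$ otherwise. Thus

$$
c(W_e)-1=\Delta_{u|e}+\Delta_{v|e}+\iota_e .
$$

At a jump level of $\Pi_{u|e}$, or at level $\phi(e)$, Step 3 shows that the partition of $W_v$ changes only by joining pairs inside $W_e$. The two windows therefore lose equally many classes, and

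$$
c(W_v)-1=\sum_{e=uv}\big(\Delta_{u|e}+\iota_e\big).
$$

Mass transport now gives

$$
\langle c(W_v)-1\rangle=\langle\Delta_{u|e}+\Delta_{v|e}+2\iota_e\rangle=\langle c(W_e)\rangle-\langle1-\iota_e\rangle ,
$$

which is Eq. (B1). ∎

**Proposition 2.** *For large $D$ and every $\epsilon>0$, both $C_D(G_n)$ and $\operatorname{rank}J_n$ are at most $(\kappa+\epsilon)n$ with probability tending to one.*

**Step 1 (links on the tree).** Take $\ell=R$. For a closure class $K$ meeting $W_v$, let $p(v,K)$ be its member nearest to $v$. Break ties lexicographically by the sequence of stubs along the path. For each incidence $e=uv$ and each class $K$ meeting $W_e$, join $p(u,K)$ and $p(v,K)$ by a *link* if they differ. Links span distance at most $2R+1$.

Suppose that $K$ meets $W_v$ and $v\notin K$. Let $u$ be the next vertex toward $p(v,K)$. Then $K$ meets $W_{uv}$ and $p(u,K)=p(v,K)$, so $(uv,K)$ yields no link. Distinct pairs $(v,K)$ give distinct pairs $(uv,K)$, because $v$ is the end farther from $K$. By mass transport and Eq. (B1), links have density at most $\kappa$.

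The ends of an observed edge $xy$ lie in one class $K$, and $x\in W_e$ for every incidence $e$ between them. Thus $x=p(x,K)$ and $y=p(y,K)$ are joined by at most $R$ links.

**Step 2 (transfer to the finite graph).** The set of links at a vertex is a measurable function of the marked tree with finitely many values. For any $\delta>0$, it agrees with a function of a sufficiently large finite ball, except with probability $\delta$. Apply that function in $B_n$ wherever the ball is a tree.

By local convergence, this gives at most $(\kappa+O(\delta))n$ links. All but $O(\delta n)$ observed edges have their ends joined by at most $R$ links within a tree-shaped ball. Add the exceptions as further links. The implied constants and the degrees of the links are bounded independently of $\delta$, so the links explain $G_n$ for a fixed large $D$.

Signed paths add under concatenation in a tree. Every row of $J_n$ is therefore a signed sum of paths of links, and the rank is at most the number of links. Taking $\delta$ small proves both bounds. ∎

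## Appendix C: Lower bounds

Write $g(f\mid A)=g(A\cup\{f\})-g(A)$. A set function is submodular if these increments do not increase as $A$ grows, for $f\notin A$.

Let $o(f)$ be the outgoing end of an incidence $f$. Let $\nu_\ell$ be the density of incidences $f$ whose ends cannot be joined using observed edges and incidences of $W_{o(f)}$ higher than $f$. Paths are finite, so

$$
\nu_\ell\downarrow m-\kappa\qquad(\ell\to\infty). \tag{C1}
$$

### 1. An inequality for submodular functions

**Proposition 3.** *Let $g$ be a possibly random submodular function on finite sets of incidences of $T$. Assume that $(T,g)$ obeys mass transport and that*

- *$g(\varnothing)=0$ and $0\le g(f\mid A)\le1$;*
- *$g(f\mid A)=0$ whenever observed edges and incidences of $A$ join the ends of $f$.*

*Write $g(W)$ for its value on the incidences inside $W$. Then*

$$
\langle g(W_v)\rangle-\langle g(W_e)\rangle\le\nu_\ell .
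$$

*Proof.* Draw the heights independently. For a vertex or incidence $x$, and an incidence $f$ inside $W_x$, put $\delta_f(x)=g(f\mid A)$, where $A$ consists of the incidences inside $W_x$ higher than $f$. Then $g(W_x)=\sum_f\delta_f(x)$.

The vertices whose windows contain $f$ form the finite tree $W_f$. The incidences whose windows contain $f$ are exactly those of that tree. Transporting each term to $f$ turns the left side into

$$
\Big\langle\sum_{v\in W_f}\delta_f(v)-\sum_{e\subseteq W_f}\delta_f(e)\Big\rangle .
$$

Root $W_f$ at $o(f)$ and pair every other vertex $v$ with the incidence $e$ leading to its parent. Since $W_e\subseteq W_v$, submodularity gives $\delta_f(v)\le\delta_f(e)$. The expression is therefore at most $\langle\delta_f(o(f))\rangle$, which is at most $\nu_\ell$ by the two assumptions. ∎

### 2. Entropy

**Proposition 4.** $\mathsf H(G_n)\ge(\kappa-o(1))\,n\log n$.

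We may assume that $G_n$ records which vertex selected which. Fix $\ell\ge2R$ and $k\ge0$. Constants below may depend on both.

The *content* of a window is its shape together with its names. Let $X_i$ collect the contents of the windows around the vertices of unit $i$, and put

$$
O_n=(G_n,X_1,\dots,X_k).
$$

Then $\mathsf H(O_n)=\mathsf H(G_n)+O(\log n)$. Identifying windows with their contents, define

$$
V_n=\sum_v\mathsf H(W_v\mid O_n),\qquad I_n=\sum_e\mathsf H(W_e\mid O_n),
$$

where the sums run over the vertices and outgoing stubs of unit $k+1$. By symmetry, any later unit gives the same values. Both sums are $O(\log n)$.

**Step 1 (inserting a unit).** Number the stubs of each color unit by unit, so that each matching is a permutation. Deleting the symbols of the last unit from the cycles turns $B_{n+1}$ into a copy of $B_n$ and changes $O(1)$ incidences.

Given $B_n$, all extensions of the matchings are equally likely. All but a fraction $O(1/n)$ arise by cutting a list of $m$ incidences and attaching the loose ends to the new stubs. The list has prescribed colors, and its outgoing stubs lie in distinct units beyond the $k$th. We can therefore draw such a list of outgoing stubs uniformly, independently of $B_n$, so that it describes $B_{n+1}$ with probability $1-O(1/n)$. With probability $1-O(1/n)$, the radius-$2\ell$ balls around the listed incidences are also disjoint trees that avoid the windows of the first $k$ units.

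Let $Y$ be the list together with the contents of its windows $W_e$ in $B_n$. Let $Y'$ be the contents of the windows of the new vertices in $B_{n+1}$. On the event just described, $Y$ and $Y'$ contain the same branches to depth $\ell-1$. Any vertex whose selection can change has its whole radius-$R$ ball inside these windows.

Hence $(O_n,Y)$ and $(O_{n+1},Y')$ determine each other, given $O(1)$ bits for the new marks. Off the event, $O(\log n)$ extra bits suffice. It follows that

$$
\mathsf H(O_{n+1})+\mathsf H(Y'\mid O_{n+1})=\mathsf H(O_n)+\mathsf H(Y\mid O_n)+O(1). \tag{C2}
$$

**Step 2 (separating the windows).** Subadditivity gives $\mathsf H(Y'\mid O_{n+1})\le V_{n+1}$. For the other side, put

$$
a_k=\mathsf H(X_{k+1}\mid G_n,X_1,\dots,X_k).
$$

By symmetry $a_k$ is nonincreasing in $k$, and $a_0=O(\log n)$.

The list is independent of $O_n$ and has entropy $m\log n+O(1)$. Given the list, relabel its units as $k+1,\dots,k+m$. Its $i$th window is then a function of $X_{k+i}$. Given $O_n$, the mutual information between this window and the earlier ones is at most

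$$
I(X_{k+i};X_{k+1},\dots,X_{k+i-1}\mid O_n)=a_k-a_{k+i-1}\le a_k-a_{k+m}.
$$

Averaged over the list, the entropies of the individual windows sum to $I_n$. Equation (C2) yields

$$
\mathsf H(O_{n+1})-\mathsf H(O_n)\ge m\log n+I_n-V_{n+1}-m(a_k-a_{k+m})-O(1). \tag{C3}
$$

**Step 3 (the limiting posterior).** We next prove

$$
\limsup_{n\to\infty}\frac{V_n-I_n}{\log n}\le\nu_\ell . \tag{C4}
$$

Take a subsequence attaining the upper limit.

A *pattern* $\tau$ is a finite subtree, with types, marks and stub positions, that has positive probability in $T$. Sample $B_n$ together with an occurrence of $\tau$, weighting each such pair by the probability of $B_n$. Stubs are ordered, so an occurrence is fixed by the position of any one of its vertices. The same law therefore results from placing any chosen vertex of $\tau$ uniformly among vertices of its type and conditioning on an occurrence there.

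Under this law, for a vertex set $U\subseteq\tau$, define

$$
h_\tau(U)=\lim\frac{\mathsf H(\text{names of }U\mid O_n)}{\log n}.
$$

We pass to a further subsequence so that these countably many limits exist.

Revealing how $\tau$ extends to a fixed larger radius changes an entropy by $O(1)$, and extensions that are not trees have probability $o(1)$. Thus $h_\tau(U)$ is the average of $h_{\tau'}(U)$ over the extensions $\tau'$. Along growing balls of $T$, these values form a bounded martingale, with a limit $h(U)$. Balls around two different centers can be interleaved into one increasing sequence, so $h$ does not depend on the root.

As a limit of entropies, $h$ is monotone and submodular, with $h(U)\le|U|$. It has two further properties.

- We have $h(\{x\})=1$. A uniformly chosen name is independent of $O_n$, so the martingale has mean one, and it is bounded by one.
- We have $h(\{x,y\})=1$ for every observed edge $xy$. Given $G_n$, the name of $x$ leaves boundedly many choices for $y$.

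By submodularity, adding a vertex to a set that already meets its observed component does not change $h$. Finally, subtracting the entropy of the uniformly chosen center gives

$$
\frac{V_n}{\log n}\to\langle h(W_v)-1\rangle,\qquad
\frac{I_n}{\log n}\to\langle h(W_e)-1\rangle . \tag{C5}
$$

**Step 4 (from vertices to incidences).** We use the Dilworth truncation theorem [22, Ch. 48]. It states that if $b$ is submodular, then so is the function taking $A$ to the minimum of $\sum_i b(A_i)$ over partitions of $A$ into nonempty sets, with value zero at $\varnothing$.

Let $U(A)$ be the set of ends of the incidences in $A$. The function $b(A)=h(U(A))-1$ is submodular, and hence so is

$$
g(A)=\min_{\{A_i\}}\sum_i\big[h(U(A_i))-1\big].
$$

Removing an incidence from its part cannot raise the sum, and adding one as a new part costs at most one. Thus $0\le g(f\mid A)\le1$.

Suppose that $U(A_i)$ and $U(A_j)$ meet a common observed component. Add one vertex of that component to both sets, which changes neither value of $h$. Submodularity gives

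$$
h(U(A_i\cup A_j))\le h(U(A_i))+h(U(A_j))-1,
$$

so merging the two parts does not raise the sum. This has two consequences.

- For the incidences of a window, all parts can be merged. Hence $g(W)=h(W)-1$.
- Suppose that a path of observed edges and incidences of $A$ joins the ends of $f$. In an optimal partition of $A$, merge the parts met by the path. The merged part meets the observed components of both ends of $f$, so it absorbs $f$ at no cost. If the path uses no incidence, then $\{f\}$ itself costs zero. Hence $g(f\mid A)=0$.

Proposition 3 and Eq. (C5) now give Eq. (C4).

**Step 5 (summation).** Average Eq. (C3) over $0\le k<k_0$. The terms $m(a_k-a_{k+m})$ contribute at most $m^2a_0/k_0$. Now sum over $n$. Replacing $V_{n+1}$ by $V_n$ changes the total by $O(\log n)$, so Eq. (C4) gives

$$
\liminf_{n\to\infty}\frac{\mathsf H(G_n)}{n\log n}\ge m-\nu_\ell-O_\ell(1/k_0).
$$

Let $k_0\to\infty$, then $\ell\to\infty$, and use Eq. (C1). ∎

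### 3. Rank

**Proposition 5.** $\mathbb E\operatorname{rank}J_n\ge(\kappa-o(1))n$.

*Proof.* Use one row per selection, breaking ties between paths by stub order. This changes the expected rank by $o(n)$. Fix $\ell\ge2R$ and $k$. Let $Z_n$ be the space of vectors in $\ker J_n$ that vanish on the windows of the first $k$ units. Its codimension in $\ker J_n$ is $O(1)$.

Let $g_n(A)$ be the dimension of the restriction of $Z_n$ to the coordinates $A$. This function is submodular, with increments zero or one. Define $V_n$, $I_n$ and $a_k$ as above, with expected dimensions of restrictions in place of conditional entropies.

Use the insertion of Step 1, and let $Y,Y'$ now denote the sets of incidences in the corresponding windows. On the good event, all rows that change are supported on these sets. The vectors of $Z_n$ vanishing on $Y$ thus correspond exactly to those of $Z_{n+1}$ vanishing on $Y'$, so

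$$
\dim Z_{n+1}-\dim Z_n=g_{n+1}(Y')-g_n(Y).
$$

Off that event, both sides are $O(1)$. The separation of windows in Step 2 used only monotonicity, submodularity and symmetry. It therefore gives

$$
\mathbb E\dim Z_{n+1}-\mathbb E\dim Z_n\le V_{n+1}-I_n+m(a_k-a_{k+m})+o(1).
$$

Every subsequential local limit of $(B_n,g_n)$ satisfies the assumptions of Proposition 3. Indeed, suppose that observed edges and incidences of $A$ join the ends of $f$ within a tree-shaped ball. Signed paths around the resulting closed walk sum to zero. For $z\in\ker J_n$, this expresses $z_f$ through the coordinates in $A$.

Hence $\limsup(V_n-I_n)\le\nu_\ell$. Summing as in Step 5 gives $\mathbb E\dim\ker J_n\le(m-\kappa+o(1))n$. The matrix has $mn$ columns, which proves the claim. ∎

**Proof of Theorem 1.** Equation (2) and Propositions 2 and 4 give the entropy limit. The bounded variables $C_D(G_n)/n$ and $\operatorname{rank}J_n/n$ are at most $\kappa+o(1)$ in probability. Their means are at least $\kappa-o(1)$, by Eq. (2) and Propositions 4 and 5. Both therefore converge to $\kappa$ in probability. ∎

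## Appendix D: Proof of Theorem 2

We have $\mathsf H(G_n,Q_n)=\mathsf H(G_n\cup Q_n)+O(n)$. Theorem 1 gives the entropy formula and shows that conditions 2 and 3 are each equivalent to

$$
\kappa(G\cup Q)=\kappa(G). \tag{D1}
$$

**Step 1 (condition 1).** If $Q_n$ is detectable, transmit the revealed neighbor sets, the position of the truth in each list, and the exceptions. This takes $o(n\log n)$ expected bits, so Eq. (D1) holds.

Conversely, reveal the neighbor sets in random order. Let $b_j$ be the entropy of the next set given $G_n$, the order and the first $j$ sets. These numbers are nonincreasing and sum to $\mathsf H(Q_n\mid G_n)$. Under Eq. (D1), some $j=o(n)$ therefore has $b_j=o(\log n)$. By Markov's inequality, the true set has posterior probability at least $n^{-o(1)}$ with probability tending to one. At most $n^{o(1)}$ sets are that likely.

**Step 2 (condition 4).** If condition 4 holds, adding the edges of $Q$ changes no relation $\sim_t$, so Eq. (D1) holds.

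Otherwise, with positive probability some edge $xy$ of $Q$ has $x\not\approx y$. Let $P$ be its path in $T$, and define $\sim'_t$ like $\sim_t$ but without the incidences of $P$. On the finite vertex set of $P$, this relation is constant for $t$ above some $t_0$, and there it separates $x$ from $y$.

Raising $P$ by a constant relative to the rest of the tree shifts only finitely many Gaussians. With positive probability, all incidences of $P$ are therefore higher than $t_0$. On this event, as $t$ decreases, $x$ and $y$ first become related when some incidence $f$ of $P$ is added.

Just before that moment, one end of $f$ is related to $x$ and the other to $y$. So $f$ is implied for $G\cup Q$ but not for $G$. By mass transport, such incidences have positive density. Every incidence implied for $G$ remains implied for $G\cup Q$, so Eq. (D1) fails. ∎
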